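# Sharp noise tolerance of convex enclosures in data-driven safe control of polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider designs that compute an invariant set for an unknown polynomial system after enclosing the models consistent with noisy data in a simpler convex set. We fix a system with $n$ states and $m<n$ inputs acting along a fixed subspace, and a safety problem that is strictly feasible when the model is known. The dictionary for the drift contains all monomials up to degree $D$, and the data sample a fixed box densely enough. We show that enclosures with self-concordance parameter $\vartheta\ge n$, used with an input bound $U$ above a fixed threshold, tolerate in the worst case a squared noise level of order exactly $\min\{1,\vartheta/D^{n-m-1},\vartheta U^2/D^{n-1}\}$. The limit holds for any number of samples and for invariant sets and controllers of any degree. It is attained by intersections of reweighted matrix ellipsoids. The log-det ellipsoid used by Luppi, Bisoffi, De Persis and Tesi tolerates only order $D^{-n}$. For their two-car platoon this is $D^{-3}$, whereas one suitably weighted ellipsoid, with inputs of order $D$, tolerates a level independent of $D$.

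## 1. Introduction

A safety requirement asks a controller to keep the state inside a prescribed region. The usual way to meet it is to find a subset of that region on whose boundary the closed-loop vector field points inwards, since such a subset is invariant [4]. When only noisy measurements of the system are available, the boundary condition is imposed on every model that could have produced them. If each disturbance sample is bounded, these models are described by one constraint per data point. It is then convenient to pass to a larger set with a shorter description, which we call an *enclosure*.

Luppi, Bisoffi, De Persis and Tesi [11] follow this route for input-affine polynomial systems. Their enclosure is the matrix ellipsoid of least volume among those given by the S-procedure [2], and they obtain the invariant set and the controller by sum-of-squares (SOS) programming. They observe that the design becomes more conservative when the dictionary contains all monomials up to a given degree. This leaves open how large the loss is, whether the data or the enclosure cause it, and how much of it a better enclosure can recover.

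Matrix ellipsoids also underlie the stabilization results in [3, 17], and further data-driven safe designs appear in [1, 13]. One can tighten the ellipsoid through an SOS hierarchy [15]. One can also avoid it by keeping a multiplier for each data constraint [12, 18], at the price of a program that grows with the data. We know of no result in this literature that limits all enclosures of a given complexity.

The closest quantitative results are those of John [9] and of Kiefer and Wolfowitz [10], where the squared loss of a volume-optimal ellipsoid is bounded by the number of parameters. They do not decide whether an invariant set is lost, because the designer may move its boundary, raise the gain, and tailor the enclosure to both.

*Contribution.* Let $\omega$ bound the squared norm of the disturbance, $D$ be the degree of the dictionary, and $U$ bound the control input. We measure an enclosure by its self-concordance parameter $\vartheta$, which covers ellipsoids, polytopes and semidefinite descriptions with auxiliary variables. We assume fixed input directions, a strictly feasible model-based problem and rich data in a fixed box. For $\vartheta\ge n$ and $U$ above a fixed threshold, the largest $\omega$ tolerated for all disturbance sequences is then, up to constant factors,

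$$\Omega(D,\vartheta,U):=\min\Big\{1,\ \frac{\vartheta}{D^{\,n-m-1}},\ \frac{\vartheta\,U^2}{D^{\,n-1}}\Big\}.\tag{1}$$

Theorem 1 shows that no enclosure does better, and Theorem 2 attains (1) with feasible points of the ellipsoid program in [11]. Theorem 3 shows that the optimal point of that program tolerates order $D^{-n}$. With a single ellipsoid, the design of [11] can thus be improved by a factor of order $D$ at a fixed input bound, by a factor of order $D^{m+1}$ without an input bound, and by no more.

The three exponents are dimensions. Minimizing volume spreads accuracy over the whole state space, of dimension $n$. Invariance needs accuracy only on a boundary, of dimension $n-1$. Large inputs can replace accuracy except where they are tangent to that boundary, which happens on a set of dimension $n-m-1$.

*Structure.* Section 2 gives two tools. Section 3 states the problem and recalls the design of [11]. Section 4 proves the limit, and Section 5 attains it and analyzes the log-det ellipsoid. Section 6 applies the results to car platooning.

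*Notation.* The Euclidean norm is $|\cdot|$, the coordinate vectors are $e_i$, gradients are columns, and $X:=[-1,1]^n$. A *weight* is a probability vector indexed by the data points. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the system, the input dictionary $W$, the safety specification and the constant $\kappa$ of Section 3. They do not depend on $D$, $\omega$, $U$, $\vartheta$, the number of ellipsoids or the data.

## 2. Preliminaries

We first recall the standard complexity measure of interior-point theory.

**Definition 1 (Self-concordant barrier [14]).** For $\vartheta\ge1$, a convex $C^3$ function $\Phi$ on a nonempty open convex set is a *$\vartheta$-barrier* if it tends to $+\infty$ at the boundary and, along every line, $|\Phi'''|\le2(\Phi'')^{3/2}$ and $(\Phi')^2\le\vartheta\Phi''$.

**Fact 1** ([14, Th. 2.1.1, Props. 2.3.1 and 2.3.2]). Affine substitutions preserve $\vartheta$-barriers, and parameters add under sums, provided the resulting domain is nonempty. If $\Phi$ is a $\vartheta$-barrier and $z$ is in its domain, then

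- (a) $z+\delta$ is in the domain whenever $\delta^\top\nabla^2\Phi(z)\delta<1$;
- (b) $\nabla\Phi(z)^\top(z'-z)\le\vartheta$ for all $z'$ in the domain.

**Definition 2 (Complexity).** A set has *complexity $\vartheta$* if it is the projection of a finite-dimensional closed convex set whose interior carries a $\vartheta$-barrier.

The projection of a strictly feasible linear matrix inequality of size $s$ has complexity $s$, and an ordinary ellipsoid has complexity $1$. The set $\{Y\in\mathbb R^{N\times n}:Y^\top Y\preceq I\}$ has complexity $n$. Indeed, $\Phi=-\log\det(I-Y^\top Y)$ is an affine restriction of $-\log\det$ by Schur complement, and concavity of $e^{-\Phi/n}$ gives $(\Phi')^2\le n\Phi''$. Hence an intersection of $M$ matrix ellipsoids with nonempty interior has complexity $nM$.

Lower bounds on $\vartheta$ based on the properties in Fact 1 are known for polyhedral corners [14, Prop. 2.3.6] and for $\ell_p$ balls [5]. We need a variant for sets that only approximate a cube.

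**Lemma 1.** Let $\mathcal E$ have complexity $\vartheta$, let $s\mapsto\zeta(s)$ be an affine map sending $[-1,1]^P$ into the interior of $\mathcal E$, and let $r>0$. If $\zeta(s+re_i)\notin\mathcal E$ for all $s\in[-1,1]^P$ and all $i$, then $P\le24\,\vartheta r^2$.

*Proof.* Let $\Phi(\zeta,w)$ be the barrier of Definition 2, where $w$ collects the auxiliary variables, if any. The interior of $\mathcal E$ is the projection of the domain of $\Phi$. By lifting the vertices of the cube and using convexity, we find $R$ such that the domain of the $(\vartheta+1)$-barrier

$$\Psi(s,w):=\Phi(\zeta(s),w)-\log(R^2-|w|^2)$$

has a point above every $s\in[-1,1]^P$. The function $\Psi(s,\cdot)$ is strongly convex and blows up at the boundary of its bounded domain. It has a unique minimizer $w(s)$, which is $C^2$ by the implicit function theorem.

Let $q(s):=\nabla_s\Psi(s,w(s))$ for $s\in[-\frac12,\frac12]^P$. Since $\nabla_w\Psi(s,w(s))=0$, Fact 1(b) with $z'=(2s,w(2s))$ gives $s^\top q(s)\le\vartheta+1$. Differentiating the same identity gives

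$$\partial_iq_i=\delta^\top\nabla^2\Psi\,\delta,\qquad \delta:=(e_i,\partial_iw).$$

If $\partial_iq_i(s)<r^{-2}$, Fact 1(a) would put $\zeta(s+re_i)$ in $\mathcal E$. Thus $\partial_iq_i\ge r^{-2}$. For $s$ uniform on $[-\frac12,\frac12]^P$, integration by parts yields

$$\vartheta+1\ge\sum_{i}\mathbb E[s_iq_i]=\sum_i\mathbb E\big[\tfrac12(\tfrac14-s_i^2)\,\partial_iq_i\big]\ge\frac{P}{12r^2}.$$

The claim follows from $\vartheta\ge1$. $\square$

The second tool is a classical construction of localized polynomials. For $x\in X$, define the angles $\xi(x):=(\arccos x_1,\dots,\arccos x_n)$. Divide $[0,\pi]^n$ into $(2D)^n$ equal closed cubes, and call their preimages in $X$ *cells*. A cell has diameter less than $2\sqrt n/D$. In a cell, each angle is within $1/D$ of its central value.

**Lemma 2.** There is $C_0$, depending only on $n$, with the following property. For every $y\in X$ there is a polynomial $\psi_y$ of degree at most $D$, nonnegative on $X$ and with $\psi_y(y)=1$, such that the sums over all cells $Q$ satisfy

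$$\sup_{x\in X}\sum_Q\sup_{y\in Q}\psi_y(x)\le C_0,\qquad\sup_{y\in X}\sum_Q\sup_{x\in Q}\psi_y(x)\le C_0.$$

*Proof.* Let $r:=\lfloor D/n\rfloor+1$ and let $F(t):=\sin^2(rt/2)/(r\sin(t/2))^2$ be the normalized Fejér kernel. For $t,s\in[0,\pi]$, the function

$$\frac{F(t-s)+F(t+s)}{1+F(2s)}$$

is a polynomial of degree at most $r-1$ in $\cos t$, and it equals $1$ at $t=s$. Since $0\le F\le1$ and $\sin\frac{t+s}2\ge|\sin\frac{t-s}2|\ge|t-s|/\pi$, it lies between $0$ and $C(1+D|t-s|)^{-2}$. Let $\psi_y(x)$ be the product of these functions over $(t,s)=(\xi_i(x),\xi_i(y))$, $i=1,\dots,n$. Both sums are then at most $C\big(\sum_{l\in\mathbb Z}(1+|l|)^{-2}\big)^n$. $\square$

## 3. Collecting data and certifying invariance

We consider

$$\dot x=f(x)+g(x)u=\zeta_\star^\top\phi(x,u),\qquad\phi(x,u):=\begin{bmatrix}Z(x)\\W(x)u\end{bmatrix}\in\mathbb R^N,\tag{2}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $1\le m<n$, and $\zeta_\star\in\mathbb R^{N\times n}$ is unknown. The matrix polynomial $W$ is fixed, and its rows are linearly independent over $\mathbb R$. The vector $Z$ lists all monomials of degree at most $D$, where $D\ge\max\{1,\deg f,\deg W\}$. Hence $cD^n\le N\le CD^n$. For a polynomial $p$ of degree at most $D$, we denote by $[p]$ the vector with $[p]^\top\phi(x,u)=p(x)$.

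The data are $T$ samples

$$\dot x^j=\zeta_\star^\top\phi^j+d^j,\qquad\phi^j:=\phi(x^j,u^j),\qquad x^j\in X,\quad|u^j|\le1,\quad|d^j|^2\le\omega,\tag{3}$$

where $\omega>0$ is known. An enclosure is any set containing the set of consistent models

$$\mathcal C:=\{\zeta:\ |\dot x^j-\zeta^\top\phi^j|^2\le\omega\ \text{ for all }j\}.$$

The specification consists of a safe set $\mathcal S\subseteq X$ and a compact set $\mathcal L\subseteq\mathcal S$ of states that must be certified. The set $\mathcal L$ contains a ball with center $\bar x$ and radius $\rho>0$.

**Definition 3 (Certificate).** A pair of polynomials $(h,K)$ is a *$U$-certificate* for an enclosure $\mathcal E$ if the set $\mathcal I:=\{x\in\mathbb R^n:h(x)\le0\}$ satisfies $\mathcal L\subseteq\mathcal I\subseteq\mathcal S$, if $|K|\le U$ on $\mathcal I$, and if

$$\nabla h(x)^\top\zeta^\top\phi(x,K(x))<0\quad\text{whenever }h(x)=0\text{ and }\zeta\in\mathcal E.\tag{4}$$

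Fix the points $(x^j,u^j)$. The *tolerance* of a class of enclosures is the supremum of those $\omega$ such that, for every disturbance sequence allowed by (3), some enclosure in the class has a $U$-certificate. We use the following assumptions.

**Assumption 1 (Fixed input directions).** The range of $g(x)$ is the same $m$-dimensional subspace $\mathcal G$ for all $x\in X$.

**Assumption 2 (Model-based feasibility).** There are polynomials $h_0$ and $K_0$ such that $h_0<0$ on $\mathcal L$, $\{h_0\le0\}\subseteq\operatorname{int}\mathcal S$, and $\nabla h_0^\top(f+gK_0)<0$ on $\{h_0=0\}$. We set $U_0:=1+2\max_X|K_0|$.

**Assumption 3 (Rich data).** For a fixed $\kappa$, we have $|a^\top\phi(x,u)|\le\kappa\max_j|a^\top\phi^j|$ for all $a\in\mathbb R^N$, $x\in X$ and $|u|\le1$.

Assumption 3 says that the samples form a norming set [6, 8]. It is a quantitative form of the rank condition in [11], and it survives the addition of data. It can be met with $T=O(N)$ samples. A univariate polynomial of degree at most $D$ is bounded on $[-1,1]$ by $\sqrt2$ times its largest modulus at the $2D$ Chebyshev nodes [7]. So the product grid of these nodes, combined with the inputs $\pm e_i$, gives $\kappa=2^{n/2}\sqrt m$.

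We now recall the design of [11]. Its enclosure is the matrix ellipsoid

$$\{\zeta:\ (\zeta-\bar\zeta)^\top A(\zeta-\bar\zeta)\preceq I\},\qquad\bar\zeta:=-A^{-1}B,\tag{5}$$

obtained by maximizing $\log\det A$ over $A\succ0$, $B$ and $\tau_j\ge0$ subject to the convex constraint

$$\begin{bmatrix}B^\top A^{-1}B-I&B^\top\\B&A\end{bmatrix}\preceq\sum_j\tau_j\begin{bmatrix}\dot x^j\dot x^{j\top}-\omega I&-\dot x^j\phi^{j\top}\\-\phi^j\dot x^{j\top}&\phi^j\phi^{j\top}\end{bmatrix}.\tag{6}$$

Multiplying (6) by $[I\ \ \zeta^\top]$ and its transpose gives, for all $\zeta$,

$$(\zeta-\bar\zeta)^\top A(\zeta-\bar\zeta)-I\preceq\sum_j\tau_j\big((\dot x^j-\zeta^\top\phi^j)(\dot x^j-\zeta^\top\phi^j)^\top-\omega I\big).\tag{7}$$

So every feasible point of (6) defines an enclosure. For a weight $\mu$, let $G_\mu:=\sum_j\mu_j\phi^j\phi^{j\top}$ and $\|a\|_\mu^2:=a^\top G_\mu a$.

**Lemma 3.** If $G_\mu\succ0$, then (6) has a feasible point with $A=G_\mu/\omega$. Its ellipsoid $\mathcal E(\mu)$ satisfies

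$$\|(\zeta-\zeta_\star)p\|_\mu\le2\sqrt\omega\,|p|\qquad\text{for all }\zeta\in\mathcal E(\mu),\ p\in\mathbb R^n.\tag{8}$$

*Proof.* Take $\tau=\mu/\omega$ and $B=-\sum_j\tau_j\phi^j\dot x^{j\top}$. Then (6) reduces to $B^\top A^{-1}B\preceq\sum_j\tau_j\dot x^j\dot x^{j\top}$, which holds by Schur complement in a Gram matrix. Since $\zeta$ and $\zeta_\star$ both belong to (5), the triangle inequality gives (8). $\square$

Write $\phi_K(x):=\phi(x,K(x))$. By Schur complement, the condition of [11, Th. 1] is that, for $\epsilon>0$ and some polynomials $\ell$ and $\eta>0$,

$$\ell h+\epsilon+\nabla h^\top\bar\zeta^\top\phi_K+\frac\eta2|A^{-1/2}\phi_K|^2+\frac1{2\eta}|\nabla h|^2\le0\quad\text{on }\mathbb R^n.\tag{9}$$

The next lemma shows that Definition 3 captures this condition.

**Lemma 4.** For the ellipsoid (5), condition (9) implies (4). If $h$ is radially unbounded, (4) implies (9) for some $\epsilon$, $\ell$ and $\eta$.

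*Proof.* The maximum of the left side of (4) over (5) is $\nabla h^\top\bar\zeta^\top\phi_K+|\nabla h|\,|A^{-1/2}\phi_K|$. The first claim follows by Young's inequality.

For the second, let $J$ be the sum of the last three terms in (9). On the compact set $\{h=0\}$, the ratio $|\nabla h|/|A^{-1/2}\phi_K|$ is continuous and positive. Approximate it there by a polynomial $\eta$ that is a positive constant plus a square, so closely that $J<0$ on this set. Then $J+\epsilon<0$ on $\{|h|\le\delta\}$ for some $\epsilon,\delta>0$. Also $J+\epsilon\le L(1+|x|^2)^k$ on $\mathbb R^n$ for some positive integers $L,k$. Take $\ell=-\delta^{-2}L(1+|x|^2)^kh$. $\square$

## 4. A limit for all convex enclosures

Any admissible boundary contains many well-separated points, and the data allow the vector field to be perturbed independently at each of them. These perturbations form a cube in $\mathcal C$, to which Lemma 1 applies. We require the actual disturbance to stay below its bound, since otherwise $\mathcal C$ can be a single point.

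**Theorem 1 (Limit on the noise).** Let Assumption 1 hold, let $U\ge1$, and consider any data (3) with $|d^j|\le\sqrt\omega/2$ for all $j$. If an enclosure of complexity $\vartheta$ has a $U$-certificate, then

$$\omega\le C\,\Omega(D,\vartheta,U).$$

Here $C$ depends only on $n$, $\rho$ and the maxima of $|f|$ and $\|g\|$ on $X$.

*Proof.* Let $(h,K)$ be a certificate for the enclosure $\mathcal E$. By (4), $\nabla h\neq0$ on $\{h=0\}$. We run one argument for two choices of a subspace $V$ and a number $v$:

$$V=\mathbb R^n,\ \ v=\max_X|f|+U\max_X\|g\|\qquad\text{and}\qquad V=\mathcal G^\perp,\ \ v=\max_X|f|.$$

In both cases, $|\nu^\top(f+gK)|\le v$ on $\mathcal I$ for all unit vectors $\nu\in V$.

Let $b_1,\dots,b_k$ be an orthonormal basis of $V$. Let $w_1,\dots,w_P$ be all combinations of $b_1,\dots,b_{k-1}$ whose coefficients are integer multiples of $2\sqrt n/D$ of modulus at most $\rho/\sqrt n$. Then $\bar x+w_i\in\mathcal L$ and

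$$P\ge(\rho D/2n)^{k-1}.\tag{10}$$

Let $y_i$ maximize $b_k^\top y$ over the nonempty compact set $\mathcal I\cap(\bar x+w_i+\mathbb Rb_k+V^\perp)$. Then $h(y_i)=0$. Moreover $\nabla h(y_i)\in V$: otherwise $h$ would decrease along $b_k+z$ for some $z\in V^\perp$, contradicting maximality. Let $\nu_i:=\nabla h(y_i)/|\nabla h(y_i)|$.

The points $y_i$ are at least $2\sqrt n/D$ apart, so no cell contains two of them. By Lemma 2, $\sum_i\psi_{y_i}\le C_0$ on $X$. Define

$$\zeta(s):=\zeta_\star+\sigma\sum_{i=1}^Ps_i\,[\psi_{y_i}]\,\nu_i^\top,\qquad\sigma:=\frac{\sqrt\omega}{4C_0}.$$

For $s\in[-1,1]^P$, all residuals $|\dot x^j-\zeta(s)^\top\phi^j|$ are at most $\frac34\sqrt\omega$. So $\zeta(s)$ is in the interior of $\mathcal C$, and hence of $\mathcal E$.

Let $L_i(s):=\nu_i^\top\zeta(s)^\top\phi_K(y_i)$. By (4), $L_i(s)<0$ whenever $\zeta(s)\in\mathcal E$. By construction,

$$L_i(s+re_i)=L_i(s)+\sigma r,\qquad L_i(0)\ge-v,\qquad L_i\ge-v-\sigma C_0\ \text{ on }[-1,1]^P.$$

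From $L_i(e_i)<0$ we obtain $\sigma<v$. For $r:=(1+C_0)v/\sigma$ and $s\in[-1,1]^P$, it follows that $L_i(s+re_i)>0$, and so $\zeta(s+re_i)\notin\mathcal E$. Lemma 1 now gives $P\sigma^2\le24(1+C_0)^2\vartheta v^2$. Together with $\sigma<v$ and (10), this yields

$$\omega\le Cv^2\min\{1,\vartheta/D^{k-1}\}.$$

The first choice of $V$, with $k=n$, gives the last term of (1). The second, with $k=n-m$, gives the other two. $\square$

The enclosure in Theorem 1 may be chosen with full knowledge of $\zeta_\star$, $h$ and $K$. The theorem covers, for example, every level of the ellipsoid hierarchy in [15].

**Remark 1.** The same limit holds for state-dependent S-procedure multipliers. Suppose that a design verifies (4), at each boundary point $x$, for all $\zeta$ satisfying

$$\sum_j\tau_j(x)\big(|\dot x^j-\zeta^\top\phi^j|^2-\omega\big)\le0,$$

where the functions $\tau_j\ge0$ belong to one linear space of dimension $M$. Then Theorem 1 holds with $M$ in place of $\vartheta$.

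The bound $\sigma<v$ is unchanged. The vectors $\tau(y_i)$ must be nonzero, so normalize them to weights $\mu^i$. Choose among these a basis of their span with maximal volume, and let $\bar\mu$ be the sum of its at most $M$ elements. By Cramer's rule, $\mu^i\le\bar\mu$ entrywise. Hence $\sum_i\|[\psi_{y_i}]\|^2_{\mu^i}\le MC_0^2$, and some term is at most $MC_0^2/P$. For that $i$, the model $\zeta_\star+t[\psi_{y_i}]\nu_i^\top$ with $t=\sqrt{\omega P/M}/(2C_0)$ satisfies the displayed inequality at $y_i$. Therefore $t<v$, that is, $\omega<4C_0^2v^2M/P$.

## 5. Attaining the limit with weighted ellipsoids

To attain (1), we concentrate the weights where invariance needs them. The first lemma provides a weight that is accurate on one cell. Its proof uses the duality argument for norming sets from [8].

**Lemma 5.** Under Assumption 3, there are weights $\mu^Q$, one for each cell $Q$, and a weight $\mu^W$ such that, for all $a\in\mathbb R^N$,

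$$\begin{aligned}|a^\top\phi(x,0)|&\le C\|a\|_{\mu^Q}&&\text{for }x\in Q,\\|a^\top(\phi(x,u)-\phi(x,0))|&\le C|u|\,\|a\|_{\mu^W}&&\text{for }x\in X,\ u\in\mathbb R^m.\end{aligned}$$

*Proof.* Let $\|a\|_*:=\max_j|a^\top\phi^j|$. By the Hahn–Banach theorem, a linear functional of $a$ bounded by $L\|a\|_*$ can be written as $\sum_j\lambda_ja^\top\phi^j$ with $\sum_j|\lambda_j|\le L$.

As a function of the angles, $a^\top\phi(x,0)$ is a trigonometric polynomial $p_a$ of degree at most $D$ in each variable, bounded by $\kappa\|a\|_*$. Let $\xi_Q$ be the central angles of $Q$. For every multi-index $l$, Bernstein's inequality bounds the functional $D^{-|l|}\partial^lp_a(\xi_Q)$ by $\kappa\|a\|_*$. Let $\lambda^l$ represent it. Taylor's series gives, for $x\in Q$,

$$|a^\top\phi(x,0)|\le\sum_j\lambda_j|a^\top\phi^j|,\qquad\lambda_j:=\sum_l\frac{|\lambda^l_j|}{l!},\qquad\sum_j\lambda_j\le\kappa e^n.$$

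Normalize $\lambda$ to obtain $\mu^Q$, and apply the Cauchy–Schwarz inequality.

Let $b$ be the part of $a$ that multiplies $W(x)u$. The maximum of $|b^\top W(x)u|$ over $x\in X$ and $|u|\le1$ is at most $2\kappa\|a\|_*$, and it is a norm of $b$ that does not depend on $D$. So each entry of $b$ is a functional bounded by $C\|a\|_*$. Add the moduli of their representing vectors and normalize to obtain $\mu^W$. $\square$

Next we reshape the invariant set so that the input is uniformly transversal to its boundary outside few cells. We give the boundary flat facets in general position with respect to $\mathcal G$, in the spirit of Thurston's jiggling lemma [16], and round the edges very slightly.

**Lemma 6.** Under Assumptions 1 and 2, there are $\alpha,\gamma,\Lambda,C>0$ with the following property. For every $D$ there is a radially unbounded polynomial $h$ with $\mathcal L\subseteq\{h\le0\}\subseteq\mathcal S$ whose zero set $\Gamma$ satisfies:

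- (i) $|\nabla h|\le\Lambda$ and $\nabla h^\top(f+gK_0)\le-\alpha$ on $\Gamma$;
- (ii) $\Gamma$ is covered by a family $\mathcal Q_1$ of at most $CD^{n-1}$ cells;
- (iii) $\{x\in\Gamma:|g^\top\nabla h|<\gamma\}$ is covered by a family $\mathcal Q_0$ of at most $CD^{n-m-1}$ cells.

*Proof.* Let $f_0:=f+gK_0$. By compactness, we can fix a small $\alpha>0$ and then a small $\beta>0$ such that:

- $h_0\le-3\beta$ on $\mathcal L$, and $h_0\ge3\beta$ on $3X\setminus\operatorname{int}\mathcal S$;
- $\nabla h_0^\top f_0\le-2\alpha$ and $2\beta|f_0|\le\alpha$ on $\mathcal N:=\{x\in X:|h_0(x)|\le2\beta\}$.

The set $\mathcal N$ is a compact subset of $\operatorname{int}X$. Call $h$ *close* if it is positive outside $X$ and its value and gradient are within $2\beta$ of those of $h_0$ on $X$. A close $h$ satisfies the required inclusions, has its zeros in $\mathcal N$, and satisfies (i) with $\Lambda:=\max_X|\nabla h_0|+2\beta$.

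*Facets.* Take the standard triangulation of a fine cubic grid on $4X$, and let $\hat h$ be the piecewise affine interpolant of $h_0$. If the grid is fine enough, then $|\hat h-h_0|<\beta$ and $|\nabla\hat h-\nabla h_0|<\beta$ on each simplex.

Every face $\Delta$ of dimension larger than $n-m$, including the full simplices, is parallel to some unit vector $e_\Delta\in\mathcal G$. The derivative of $\hat h|_\Delta$ along $e_\Delta$ is a nonzero linear functional of the vertex values. A small generic perturbation of these values therefore makes all such derivatives, and all vertex values, nonzero. It also preserves the two strict inequalities. Let $2\gamma_1$ be the least modulus of these derivatives, and set $\gamma:=\gamma_1\min_X\sigma_{\min}(g)>0$. Nothing so far depends on $D$.

Let $\Gamma_1$ be the zero set of $\hat h$ in $X$, and let $\Gamma_0$ be its intersection with the faces of dimension at most $n-m$. Since no vertex value is zero, these sets are finite unions of polytopes of dimension at most $n-1$ and $n-m-1$, respectively.

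Let $\mathcal Q_i$ consist of the cells containing a point of $\mathcal N$ within distance $1/D$ of $\Gamma_i$. A fixed polytope of dimension $k$ is covered by $O(D^k)$ balls of radius $1/D$. Since $\xi$ is Lipschitz on $\mathcal N$, the part of $\mathcal N$ in a ball of radius $2/D$ meets a bounded number of cells. This gives the stated sizes of $\mathcal Q_0$ and $\mathcal Q_1$.

*Rounding.* Mollify $\hat h$ at scale $1/l$, and approximate the result within $1/l$ in $C^1(3X)$ by a polynomial. For large $l$, this polynomial is positive on $3X\setminus X$. Add $\sum_i(x_i/2)^{2k}$, with $k$ so large that the sum $p_l$ is radially unbounded and positive outside $3X$, and that the added term is below $1/l$ in $C^1(X)$. Then $p_l$ is close for large $l$, and $p_l\to\hat h$ uniformly on $X$.

Suppose that zeros $x_l$ of $p_l$ converge to $x$ along a subsequence. Then $x\in\Gamma_1$. If $x\notin\Gamma_0$, then $x$ is in the relative interior of a face $\Delta$ of dimension larger than $n-m$. All simplices meeting a small ball around $x$ contain $\Delta$. In that ball, the derivative of $\hat h$ along $e_\Delta$ is thus a single constant, of modulus at least $2\gamma_1$.

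For large $l$, mollification preserves this constant near $x$, so $|e_\Delta^\top\nabla p_l(x_l)|\ge\gamma_1$. By Assumption 1, $|g(x_l)^\top\nabla p_l(x_l)|\ge\gamma$.

Hence the zeros of $p_l$ accumulate only on $\Gamma_1$, and those with $|g^\top\nabla p_l|<\gamma$ accumulate only on $\Gamma_0$. For the given $D$, the polynomial $h:=p_l$ with $l$ large satisfies (ii) and (iii). $\square$

**Theorem 2 (The limit is attained).** Let Assumptions 1–3 hold, let $U\ge U_0$, and let $M\ge1$ be an integer. If

$$\omega\le c\,\Omega(D,M,U),$$

then there are weights $\mu^1,\dots,\mu^M$ such that $\mathcal E(\mu^1)\cap\dots\cap\mathcal E(\mu^M)$ has a $U$-certificate for every disturbance sequence allowed by (3). For $M=1$, this certificate also satisfies (9).

*Proof.* Take $h$ from Lemma 6. For $i=0,1$, split $\mathcal Q_i$ into $M$ possibly empty groups $\mathcal Q_i^k$, each with at most $P_i:=1+|\mathcal Q_i|/M$ cells. Choose a weight $\mu^k$ with positive entries such that, entrywise,

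$$4\mu^k\ge\mu^W+\frac1{P_0}\sum_{Q\in\mathcal Q^k_0}\mu^Q+\frac1{P_1}\sum_{Q\in\mathcal Q^k_1}\mu^Q.$$

This is possible because the right side has total mass at most $3$. By Assumption 3, $G_{\mu^k}\succ0$.

Let $\zeta$ belong to all the ellipsoids, and let $x\in\Gamma$ lie in a cell $Q\in\mathcal Q^k_i$. For $a:=(\zeta-\zeta_\star)\nabla h(x)$, inequality (8) gives $\|a\|_{\mu^k}\le2\Lambda\sqrt\omega$. Also $\|a\|_{\mu^Q}\le2\sqrt{P_i}\,\|a\|_{\mu^k}$ and $\|a\|_{\mu^W}\le2\|a\|_{\mu^k}$. By Lemma 5, there is a constant $C_1$ such that

$$|\nabla h(x)^\top(\zeta-\zeta_\star)^\top\phi(x,u)|\le C_1\sqrt\omega\,\big(\sqrt{P_i}+|u|\big)\quad\text{for all }u.\tag{11}$$

The error in (11) grows with the input, so we apply a large input only where it is effective. Let $q:=g^\top\nabla h$. Let $\chi:X\to[0,1]$ be continuous, equal to $0$ where $|q|\le\gamma/2$ and to $1$ where $|q|\ge\gamma$. The feedback

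$$\tilde K:=K_0-\frac U2\,\chi\,\frac q{|q|}$$

is continuous and satisfies $|\tilde K|<U$ on $X$. By (11) and Lemma 6(i),

$$\nabla h^\top\zeta^\top\phi(x,\tilde K)\le-\alpha-\frac{\gamma U\chi}4+C_1\sqrt\omega\Big(\sqrt{P_i}+U_0+\frac{U\chi}2\Big).\tag{12}$$

The hypothesis gives $\omega\le c$, $\omega P_0\le c(1+C)$ and $\omega P_1\le c(1+C)U^2$. For a sufficiently small $c$, we therefore have

$$C_1\sqrt\omega\le\min\Big\{\frac\gamma4,\frac\alpha{4U_0}\Big\},\qquad C_1\sqrt{\omega P_0}\le\frac\alpha4,\qquad C_1\sqrt{\omega P_1}\le\frac{\gamma U}8.$$

If $|q(x)|<\gamma$, use (12) with $i=0$. Otherwise use it with $i=1$, noting that $\chi(x)=1$. In both cases its right side is at most $-\alpha/2$.

The ellipsoids are bounded, so any polynomial $K$ sufficiently close to $\tilde K$ on $X$ makes $(h,K)$ a $U$-certificate. The last claim follows from Lemma 4. $\square$

The intersection in Theorem 2 has nonempty interior. Indeed, let $\bar\zeta$ be the center of $\mathcal E(\mu)$, which is the weighted least-squares estimate. Then $(\zeta_\star-\bar\zeta)^\top G_\mu(\zeta_\star-\bar\zeta)\preceq\sum_j\mu_jd^jd^{j\top}$. For a weight with positive entries, $\zeta_\star$ is thus interior to $\mathcal E(\mu)$ unless all least-squares residuals vanish, and in that case all the ellipsoids have the same center.

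The intersection therefore has complexity $nM$. Taking $M=\lfloor\vartheta/n\rfloor$, Theorems 1 and 2 show that, under Assumptions 1–3, the tolerance of enclosures of complexity $\vartheta\ge n$ with $U\ge U_0$ lies between $c\,\Omega$ and $C\,\Omega$. Taking $M=D^{n-1}$ shows that $\mathcal C$ itself tolerates a noise level independent of $D$. For rich data, the decay of the tolerance with $D$ is therefore caused by the enclosure.

**Remark 2.** Theorem 2 is a feasibility result. It says that a joint search over the weights, $h$ and $K$, whose constraints involve only the data and the specification, has a solution. It does not bound the degrees of $h$ and $K$, and it gives no algorithm for this nonconvex search.

We now turn to the ellipsoid selected in [11]. Under Assumption 3, (6) is feasible by Lemma 3. The trace of (7) at $\zeta_\star$ gives $(n-1)\omega\sum_j\tau_j\le n$. This bounds $\tau$, $A$ and $B$, so the maximum of $\log\det A$ is attained.

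**Theorem 3 (Tolerance of the log-det ellipsoid).** Let Assumptions 1–3 hold, and let $\mathcal E_{\rm vol}$ be an ellipsoid (5) that maximizes $\log\det A$ subject to (6).

- (i) If $\omega\le cD^{-n}$, then $\mathcal E_{\rm vol}$ has a $U_0$-certificate satisfying (9), for every disturbance sequence allowed by (3).
- (ii) If all $d^j$ are zero and $\mathcal E_{\rm vol}$ has a $U$-certificate for some $U$, then $\omega\le CD^{-n}$.

*Proof.* We begin with the argument of [10]. The feasible matrices $A$ form a convex set, which contains $G_\mu/\omega$ for every weight $\mu$ with positive entries. Optimality gives $\operatorname{tr}(A^{-1}G_\mu)\le N\omega$. Letting $\mu\to e_j$, we obtain

$$\phi^{j\top}A^{-1}\phi^j\le N\omega\quad\text{for all }j.\tag{13}$$

(i) By (13) and Assumption 3, $|A^{-1/2}\phi(x,u)|\le\kappa\sqrt{N\omega}$ for $x\in X$ and $|u|\le1$. Since $\phi$ is affine in $u$, the bound for $|u|\le U_0$ is at most $U_0$ times larger. Hence $|(\zeta-\zeta_\star)^\top\phi_{K_0}|\le2\kappa U_0\sqrt{N\omega}$ on $X$ for all $\zeta\in\mathcal E_{\rm vol}$. For small $c$ this is less than $\alpha/\Lambda$. Then $(h,K_0)$, with $h$ from Lemma 6, is a certificate, and Lemma 4 gives (9).

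(ii) With $d^j=0$, inequality (7) at $\zeta_\star$ reads

$$(\zeta_\star-\bar\zeta)^\top A(\zeta_\star-\bar\zeta)\preceq\Big(1-\omega\sum_j\tau_j\Big)I.$$

So $\sum_j\tau_j\le1/\omega$. Let $\mu$ be $\tau$ normalized to a weight. By (6), $A\preceq(\sum_j\tau_j)G_\mu\preceq G_\mu/\omega$, and the last matrix is feasible. Optimality forces $A=G_\mu/\omega$ and $\omega\sum_j\tau_j=1$, and hence $\bar\zeta=\zeta_\star$. By (13), the numbers $\phi^{j\top}G_\mu^{-1}\phi^j$ are at most $N$. Their $\mu$-average is $N$, so they equal $N$ when $\mu_j>0$.

We claim that the samples with state in any one cell have total weight at most $C/N$. Fix $j$ with $\mu_j>0$ and let $k_j(x,u):=\phi^{j\top}G_\mu^{-1}\phi(x,u)$. Then

$$k_j(x^j,u^j)=N,\qquad|k_j(x^i,u^i)|\le N,\qquad\sum_i\mu_i\,k_j(x^i,u^i)^2=N.\tag{14}$$

By Assumption 3, $|k_j|\le\kappa N$ for $x\in X$ and $|u|\le1$. By Bernstein's inequality, and since $k_j$ is affine in $u$, it is $\kappa N$-Lipschitz there for the distance

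$$D\|\xi(x)-\xi(x')\|_1+|u-u'|.$$

Thus $k_j\ge N/2$ within distance $1/(2\kappa)$ of sample $j$. By the last identity in (14), the samples within that distance have total weight at most $4/N$. The product of a cell with the unit input ball can be split into at most $C$ sets of diameter at most $1/(2\kappa)$. Each has weight zero or contains such a sample $j$, which proves the claim.

By the claim and Lemma 2, $\|[\psi_y]\|_\mu^2\le C/N$ for every $y\in X$. Consequently,

$$\zeta_\star+\sqrt{N\omega/C}\;[\psi_y]\,\nu^\top\in\mathcal E_{\rm vol}\quad\text{for all }y\in X\text{ and }|\nu|=1.$$

Take $\nu\perp\mathcal G$, and let $y$ maximize $\nu^\top x$ over $\mathcal I$. Then $h(y)=0$ and $\nabla h(y)$ is a positive multiple of $\nu$. Condition (4) gives $\nu^\top f(y)+\sqrt{N\omega/C}<0$. Hence $\omega\le C/N$. $\square$

By Lemma 4, part (ii) applies to the condition of [11, Th. 1] and to the SOS program of [11, Th. 2], whatever degrees are used in them.

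## 6. Example: car platooning

The platoon in [11] is

$$\dot x_i=u_i-\gamma_i-\beta_ix_i-\alpha_ix_i^2\quad(i=1,2),\qquad\dot x_3=x_1-x_2,$$

where $x_1,x_2$ are the velocities, $x_3$ is the gap, and $\gamma_i,\beta_i,\alpha_i$ are friction coefficients. The safe set is a bounded polytope with the cruise point $\bar x=(\bar v,\bar v,\bar d)$ in its interior. We divide the state by a constant so that $\mathcal S\subseteq X$, and take $W=I$.

Assumption 1 holds with $n=3$ and $m=2$. Once friction is cancelled, the dynamics of $x-\bar x$ are linear and controllable. A stabilizing linear feedback and a small sublevel set of a quadratic Lyapunov function then give Assumption 2, for any sufficiently small ball $\mathcal L$ around $\bar x$. For data satisfying Assumption 3, Theorems 1–3 yield the following tolerances.

| Enclosure | Input bound $U\ge U_0$ | Order of the tolerated $\omega$ |
|---|---|---|
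| Log-det ellipsoid of [11] | any | $D^{-3}$ |
| Best single matrix ellipsoid | fixed | $D^{-2}$ |
| Best single matrix ellipsoid | of order $D$ | $1$ |
| Best enclosure of complexity $\vartheta\ge3$ | any | $\min\{1,\vartheta U^2/D^2\}$ |

Here $n-m-1=0$. The engines cannot help at the points of the invariant set where the gap is largest or smallest, but Lemma 6 confines all such points to a bounded number of cells. One ellipsoid can be accurate on these cells and leave the rest of the boundary to the inputs. With $M$ ellipsoids, the tolerance stays bounded away from zero as $D$ grows if and only if $MU^2/D^2$ does.

## 7. Conclusions

For a fixed system with fixed input directions, a strictly feasible specification and rich data, we determined up to constants how the worst-case noise tolerance depends on the dictionary degree, the input bound and the complexity of the enclosure. Choosing the ellipsoid by its volume loses a factor between order $D$ and order $D^{m+1}$ compared with the best single ellipsoid. Reweighted S-procedure ellipsoids recover this factor, and no convex enclosure of the same complexity improves on them by more than a constant.

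Two questions remain. One is the correct exponent when the input directions vary with the state. The other is how large the degrees of $h$ and $K$ must be to attain (1).
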